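\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\renewcommand{\hat}{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Two-Sample IV: Short Proofs for Two-Step Efficiency and the
Overidentification and Weak-Instruments Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Two-sample IV combines a reduced form estimated in one sample with a
first stage estimated in another. Kasenally, Guan and Windmeijer (2026) show
that a two-step estimator computed from the two regression outputs is
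asymptotically normal and efficient, and that its $J$-statistic is
asymptotically chi-squared, under general heteroskedasticity and for
heterogeneous samples. We obtain all three conclusions from one substitution,
which writes the estimation error in an orthonormal basis starting with the
first-stage vector. The same split of the error, along the first stage and
orthogonal to it, shortens their weak-instruments analysis. When the two parts
are read as one complex number, the Nagar bias is the second term of a
geometric series. This replaces a formal approximation by an identity and
bounds its error.
\end{abstract}

\section{Introduction}

Instrumental variables estimation from two samples goes back to
\citet{Klev}, \citet{AK92,AK95} and \citet{AM}. One sample records the outcome
and the instruments, and the other the treatment and the instruments. The usual
estimator is two-sample two-stage least squares (ts2sls). Its efficiency under
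homoskedasticity and homogeneity was studied by \citet{IS}, and its robust
variance by \citet{PW}. \citet{Zhao} introduced the weighted estimators used
below to deal with heterogeneous samples.

The main result of \citet{KGW}, henceforth KGW, concerns a two-step estimator
under general heteroskedasticity. It gives the limiting distribution of the
estimator, its efficiency, and the chi-squared limit of the $J$-statistic, and
is Proposition 2 in the December 2026 revision of their paper. Our comparisons
are with the derivations in the first version. There the $J$-statistic is
treated by writing the residual as a matrix times the estimation error,
multiplying by the square root of the random weight matrix, finding the rank of
an idempotent matrix, and applying the theorem on idempotent quadratic forms in
normal vectors. Efficiency is a separate matter, quoted from the general theory
\citep{Hansen,Cham}. The proof in Section \ref{sec:two} needs none of these
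steps. Given the least squares limits in Section \ref{sec:model}, it uses only
the continuous mapping theorem and the existence of an orthonormal basis. It
treats all weight matrices at once, so that it also covers ts2sls and the two
Sargan tests.

The geometry behind this proof is classical. It is that of the canonical form
of the linear model \citep[Section 7.1]{LR} and of the split into identifying
and overidentifying restrictions in \citet{Sowell}. The closest work is
\citet[Proposition A.5]{ACT}. They transform a Gaussian limit experiment to
block-diagonal form, in which every GMM estimator is the efficient one plus a
linear function of a residual vector, and $J$ is a quadratic form in that
vector. Our equation (\ref{eq:rep}) is a two-sample version of this
representation. What Section \ref{sec:two} adds to it is economy, not a new
decomposition: with an orthonormal basis there is no transformation matrix to
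construct and no quadratic form left to analyse.

Section \ref{sec:weak} turns to the weak-instruments tests, whose derivation is
the longest in KGW. Following \citet{MOP} and \citet{Wind}, they obtain the bias
approximation of \citet{Nagar} from an expansion in \citet{Roth}, without
bounding the error. That such expansions approximate actual moments requires
proof, see \citet{Sargan}. We derive the approximation, with an error bound,
from a finite geometric series in one complex variable. The series is the
familiar generating function of the Chebyshev polynomials, but we have not seen
it used for this purpose. These derivations are in the Appendix, as is the case
of several treatments. We do not consider the Wald-size and Anderson--Rubin
results added in the revision of KGW.

\section{Model}\label{sec:model}

There are one treatment $x$ and $k\geq2$ instruments $z$, and exogenous
covariates have been partialled out. Sample 1 contains $n_1$ observations on
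$(y,z)$ and sample 2 contains $n_2$ observations on $(x,z)$.

\begin{assumption}\label{a:model}
The samples are independent, $n_1/n_2\to\alpha\in(0,\infty)$, and
\[
y_{1i}=z_{1i}'\pi_y+v_{y,i},\qquad x_{2j}=z_{2j}'\pi_x+v_{x,j},\qquad
\pi_y=\pi_x\beta,
\]
with $\E(z_{1i}v_{y,i})=\E(z_{2j}v_{x,j})=0$.
\end{assumption}

Write $\hat\pi_y,\hat\pi_x$ for the OLS estimators, $\hat V_y,\hat V_x$ for
their homoskedastic variance estimators, and $\hat V_{r,y},\hat V_{r,x}$ for
robust ones, which may allow for clustering or serial correlation. The next
assumption spells out the OLS regularity conditions that KGW maintain.

\begin{assumption}\label{a:ols}
For positive definite matrices $\Sigma_y$, $\Sigma_x$ and $V_y$,
\begin{gather*}
\sqrt{n_1}(\hat\pi_y-\pi_y)\dto\N(0,\Sigma_y),\qquad
\sqrt{n_2}(\hat\pi_x-\pi_x)\dto\N(0,\Sigma_x),\\
n_1\hat V_{r,y}\pto\Sigma_y,\qquad n_2\hat V_{r,x}\pto\Sigma_x,\qquad
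n_1\hat V_y\pto V_y.
\end{gather*}
\end{assumption}

Two special cases will be considered. Let $Q_1=\E(z_{1i}z_{1i}')$ and
$Q_2=\E(z_{2j}z_{2j}')$. By \emph{homoskedasticity} we mean that
\[
n_1\hat V_y\pto\Sigma_y=\sigma_y^2Q_1^{-1},\qquad
n_2\hat V_x\pto\Sigma_x=\sigma_x^2Q_2^{-1},
\]
where $\sigma_y^2$ and $\sigma_x^2$ are the error variances. Of
\emph{homogeneity} of the samples we only use $Q_1=Q_2$. Neither is assumed
unless stated.

Call a sequence of symmetric weight matrices $M_n$ \emph{admissible} if
$M_n\pto M$ with $M$ nonrandom and positive definite. The estimator that
minimizes $(\hat\pi_y-\hat\pi_xb)'M_n(\hat\pi_y-\hat\pi_xb)$ over $b$ is
\[
\hat\beta(M_n)=\frac{\hat\pi_x'M_n\hat\pi_y}{\hat\pi_x'M_n\hat\pi_x}.
\]
It does not depend on the scale of $M_n$. The admissible choice
$M_n=(n_1\hat V_y)^{-1}$ gives $\hat\beta_{ts2sls}$.

\section{Two-step Estimation and Overidentification Test}\label{sec:two}

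The two-step weight matrix, estimator and test criterion are
\begin{gather*}
W_n=\left(\hat V_{r,y}+\hat\beta_{ts2sls}^2\hat V_{r,x}\right)^{-1},\qquad
\hat\beta_{2s}=\hat\beta(W_n/n_1),\\
J(b)=(\hat\pi_y-\hat\pi_xb)'W_n(\hat\pi_y-\hat\pi_xb).
\end{gather*}
For a fixed $\pi_x\neq0$, put
\[
\Sigma=\Sigma_y+\alpha\beta^2\Sigma_x,\qquad
\sigma=(\pi_x'\Sigma^{-1}\pi_x)^{-1/2},\qquad
C=\frac{M\pi_x}{\pi_x'M\pi_x}.
\]

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:model} and \ref{a:ols} hold, with $\pi_x\neq0$ fixed.
\begin{enumerate}
\item[(a)] $\sqrt{n_1}(\hat\beta_{2s}-\beta)\dto\N(0,\sigma^2)$ and
$n_1(\hat\pi_x'W_n\hat\pi_x)^{-1}\pto\sigma^2$.
\item[(b)] For every admissible $M_n$,
$\sqrt{n_1}(\hat\beta(M_n)-\beta)\dto\N(0,C'\Sigma C)$ with
$C'\Sigma C\geq\sigma^2$. Hence $\hat\beta_{2s}$ is efficient in this class.
\item[(c)] $J(\hat\beta_{2s})\dto\chi^2_{k-1}$, and this limit is independent of
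the one in (a).
\end{enumerate}
The limits of $\hat\beta_{2s}$ and $J(\hat\beta_{2s})$ are shared by
$\hat\beta(M_n)$ and $J(\hat\beta(M_n))$ whenever $M$ is proportional to
$\Sigma^{-1}$.
\end{theorem}

\begin{proof}
Since $\pi_y=\pi_x\beta$ and the samples are independent,
\[
g_n:=\sqrt{n_1}(\hat\pi_y-\hat\pi_x\beta)
=\sqrt{n_1}(\hat\pi_y-\pi_y)-\beta\sqrt{n_1}(\hat\pi_x-\pi_x)
\dto g\sim\N(0,\Sigma).
\]
So for any admissible $M_n$,
\[
h_n:=\sqrt{n_1}(\hat\beta(M_n)-\beta)
=\frac{\hat\pi_x'M_ng_n}{\hat\pi_x'M_n\hat\pi_x}\dto h:=C'g.
\]
In particular $\hat\beta_{ts2sls}$ is consistent, so $W_n/n_1\pto\Sigma^{-1}$.
This gives the second claim in (a) and, jointly with $h_n\dto h$,
\[
J(\hat\beta(M_n))=(g_n-\hat\pi_xh_n)'\frac{W_n}{n_1}(g_n-\hat\pi_xh_n)
\dto(g-\pi_xh)'\Sigma^{-1}(g-\pi_xh).
\]

Extend $p_1=\sigma\pi_x$ to a basis $p_1,\ldots,p_k$ that is orthonormal for the
inner product $p'\Sigma^{-1}q$, and write $g=\sum_j\xi_jp_j$. The coordinates
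$\xi_j=p_j'\Sigma^{-1}g$ are jointly normal with covariances
$p_i'\Sigma^{-1}p_j$, so they are independent $\N(0,1)$. Substituting,
\[
h=\sigma\frac{p_1'Mg}{p_1'Mp_1}=\sigma(\xi_1+\eta),\qquad
\eta:=\sum_{j\geq2}\frac{p_1'Mp_j}{p_1'Mp_1}\,\xi_j,
\]
and then $g-\pi_xh=-\eta p_1+\sum_{j\geq2}\xi_jp_j$. Therefore
\begin{equation}\label{eq:rep}
\left(h_n,\;J(\hat\beta(M_n))\right)\dto
\left(\sigma(\xi_1+\eta),\;\eta^2+\xi_2^2+\cdots+\xi_k^2\right).
\end{equation}
As $\eta$ is independent of $\xi_1$, the variance of $h$ is at least
$\sigma^2$, which is (b). If $M$ is proportional to $\Sigma^{-1}$, as it is for
$\hat\beta_{2s}$, then $\eta=0$ by orthogonality, and (\ref{eq:rep}) gives the
remaining claims.
\end{proof}

The first step entered only through its consistency, so any consistent initial
estimator can be used in $W_n$. The proof also gives the standard errors for
other weights. With $C_n=M_n\hat\pi_x/(\hat\pi_x'M_n\hat\pi_x)\pto C$, we have
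$n_1C_n'W_n^{-1}C_n\pto C'\Sigma C$. For ts2sls, $C_n'W_n^{-1}C_n$ is the robust
variance estimator of \citet{PW}.

\subsection{Homoskedasticity}

Under homoskedasticity, $\hat V_y$ and $\hat V_x$ satisfy the conditions that
Assumption \ref{a:ols} places on the robust variance estimators. Theorem
\ref{t:main} therefore holds with $\hat V_y,\hat V_x$ in $W_n$. This covers the
estimator of \citet{Zhao} and its Sargan statistic, for heterogeneous samples.

If the samples are also homogeneous, then
$\Sigma=(\sigma_y^2+\alpha\beta^2\sigma_x^2)Q_1^{-1}$. The limiting ts2sls weight
$Q_1/\sigma_y^2$ is proportional to $\Sigma^{-1}$. By the last sentence of the
theorem, ts2sls is then efficient, and the Sargan statistic evaluated at
$\hat\beta_{ts2sls}$ converges to $\chi^2_{k-1}$.

\section{Weak-Instruments Tests, Bias}\label{sec:weak}

Now let Assumptions \ref{a:model} and \ref{a:ols} hold along the sequence
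$\pi_x=c/\sqrt{n_2}$ of \citet{SS}. Define
\[
\Omega=\alpha V_y^{-1},\qquad\kappa=\Omega^{1/2}c,\qquad
V_2=\Omega^{1/2}\Sigma_x\Omega^{1/2},\qquad\mu^2=\frac{\kappa'\kappa}{\tr V_2}.
\]
Let $e\sim\N(0,V_2)$ and $u\sim\N(0,\alpha^{-1}\Omega^{1/2}\Sigma_y\Omega^{1/2})$
be independent, and put $\gamma=\kappa+e$. Appendix \ref{app:lim} shows that
\begin{equation}\label{eq:weak}
\hat\beta_{ts2sls}-\beta\dto\beta^*=\frac{\gamma'(u-\beta e)}{\gamma'\gamma},
\qquad
\E[\beta^*]=-\beta\,\E\left[\frac{\gamma'e}{\gamma'\gamma}\right].
\end{equation}
Both of the tests below rest on this one formula.

Bias here means $\E[\beta^*]$, as in the revision of KGW. Their first version
writes it as a limit of finite-sample biases. That reading follows from
(\ref{eq:weak}) if the estimators are uniformly integrable, but it does need an
extra condition. For instance, if $x$ has an atom at zero, then $\hat\pi_x=0$
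can have positive probability at every sample size, and the finite-sample mean
is undefined.

\subsection{Homoskedasticity and homogeneity}

Let $F=\hat\pi_x'\hat V_x^{-1}\hat\pi_x/k$ be the first-stage $F$-statistic,
$\lambda=\Sigma_x^{-1/2}c$ and $\zeta\sim\N(0,I_k)$.

\begin{proposition}\label{p:hom}
Under homoskedasticity and homogeneity, $F\dto\chi^2_k(\lambda'\lambda)/k$ and
\[
\E[\beta^*]=-\beta\,
\E\left[\frac{(\lambda+\zeta)'\zeta}{(\lambda+\zeta)'(\lambda+\zeta)}\right].
\]
\end{proposition}

In \citet{SY}, the expectation on the right is the limiting bias of one-sample
2sls relative to OLS, and the $F$-statistic has the same noncentral limit.
Their bias-based critical values are computed from these two objects alone.
They therefore apply to the proportional bias $|\E[\beta^*]/\beta|$ when
$\beta\neq0$. When $\beta=0$ the bias is zero.

\subsection{Effective $F$-statistic}

For the general case, let
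\[
\hat V_2=\hat V_y^{-1/2}\hat V_{r,x}\hat V_y^{-1/2},\qquad
F_{\mathrm{eff}}=\frac{\hat\pi_x'\hat V_y^{-1}\hat\pi_x}{\tr\hat V_2},\qquad
B(V)=1-\frac{2\lambda_{\min}(V)}{\tr V}.
\]
Fix a level $\epsilon\in(0,1)$ and a bias tolerance $\tau>0$. Let $q(m,V)$ be
the upper $\epsilon$ quantile of $\|m+V^{1/2}\zeta\|^2/\tr V$. The critical
value of \citet{MOP} is
\[
cv(V)=\sup\left\{q(m,V):\;m'm/\tr V<B(V)/\tau\right\},
\]
with $\sup\emptyset=0$. For $\kappa\neq0$ write $\kappa_0=\kappa/\|\kappa\|$.

\begin{proposition}\label{p:eff}\leavevmode
\begin{enumerate}
\item[(a)] There is a finite constant $K$, depending only on $V_2$, such that
for all $\beta$ and all $\kappa\neq0$,
\[
\left|\E[\beta^*]-N\right|\leq\frac{K|\beta|}{\mu^4},\qquad\text{where}\quad
N=-\frac{\beta}{\mu^2}\left(1-\frac{2\kappa_0'V_2\kappa_0}{\tr V_2}\right).
\]
\item[(b)] The benchmark bias $\E[\gamma'(u-\beta e)]/\E[\gamma'\gamma]$ equals
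$-\beta/(1+\mu^2)$, with worst case $-\beta$. For given $\mu>0$,
$\max_{\kappa_0}|N|=|\beta|B(V_2)/\mu^2$, and $0\leq B(V_2)\leq1$.
\item[(c)] $F_{\mathrm{eff}}\dto\gamma'\gamma/\tr V_2$. If $\mu^2<B(V_2)/\tau$,
then $\limsup P\left(F_{\mathrm{eff}}>cv(\hat V_2)\right)\leq\epsilon$.
\end{enumerate}
\end{proposition}

Here $N$ is the Nagar bias found by KGW. By (b), the null hypothesis in (c) says
that $|N|$ exceeds the fraction $\tau$ of the benchmark $|\beta|$ for some
direction $\kappa_0$. The Patnaik critical value in KGW is a numerical
approximation to $cv$, and we make no claim about its accuracy.

The error bound in (a) also settles the sign of the bias for large $\mu$. For
fixed $\kappa_0$ and $\beta\neq0$, it is towards zero if
$\kappa_0'V_2\kappa_0<\tr V_2/2$, and away from zero if the inequality is
reversed. The second case cannot arise with homoskedastic, homogeneous samples,
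where $V_2$ is a multiple of $I_k$.

\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{subsection}{0}\setcounter{equation}{0}

\subsection{Weak-Instruments Limit}\label{app:lim}

Since $(n_2\hat V_y)^{-1}\pto\Omega$, Assumptions \ref{a:model} and \ref{a:ols}
give
\begin{equation}\label{eq:joint}
\left(\hat V_y^{-1/2}\hat\pi_x,\;\hat V_y^{-1/2}\hat\pi_y\right)
\dto(\gamma,\;\beta\kappa+u),\qquad\hat V_2\pto V_2.
\end{equation}
As $\gamma\neq0$ almost surely,
$\hat\beta_{ts2sls}\dto\gamma'(\beta\kappa+u)/\gamma'\gamma=\beta+\beta^*$.

To take expectations we use that, for each $r\geq0$,
\begin{equation}\label{eq:int}
K_r:=\sup_\kappa\E\left[\frac{\|e\|^r}{\|\kappa+e\|}\right]
\leq\E\|e\|^r+\sup_v\left(\|v\|^r\phi(v)\right)
\int_{\|t\|\leq1}\frac{dt}{\|t\|}<\infty,
\end{equation}
where $\phi$ is the density of $e$. The two terms bound the contributions of
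$\|\kappa+e\|>1$ and $\|\kappa+e\|\leq1$, and the integral is finite because
$k\geq2$. Hence $\E|\beta^*|\leq K_0\E\|u\|+|\beta|K_1<\infty$. Since $u$ has
mean zero and is independent of $\gamma$, the term in $u$ drops out of
$\E[\beta^*]$. This proves (\ref{eq:weak}).

\subsection{Homoskedasticity and Homogeneity, Proof of Proposition \ref{p:hom}}

The limit of $F$ follows from $\hat V_x^{-1/2}\hat\pi_x\dto\lambda+\zeta$. Under
the two conditions, $\Omega=\rho^2\Sigma_x^{-1}$ with
$\rho=\sqrt\alpha\,\sigma_x/\sigma_y$. So $\kappa=\rho\lambda$, we may take
$e=\rho\zeta$, and $\rho$ cancels in (\ref{eq:weak}). \qed

\subsection{Effective $F$-Statistic, Proof of Proposition \ref{p:eff}}

(a) Let $s=\|\kappa\|$. Split $e$ along $\kappa$ and orthogonally to it, and put
\[
a=\kappa_0'e,\qquad b=\|e-a\kappa_0\|,\qquad w=(a+ib)/s.
\]
Then $|w|=\|e\|/s$, $|1+w|=\|\gamma\|/s$ and $\gamma'e=s^2(\re w+|w|^2)$. Hence
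\begin{equation}\label{eq:geo}
\frac{\gamma'e}{\gamma'\gamma}=\re\frac{w}{1+w}
=\re\left(w-w^2+w^3-\frac{w^4}{1+w}\right).
\end{equation}
The terms $\re w=a/s$ and $\re w^3=(a^3-3ab^2)/s^3$ are odd in $e$, so they have
mean zero. The quadratic term has mean
\[
-\E[\re w^2]=\frac{\E[\|e\|^2-2a^2]}{s^2}
=\frac{\tr V_2-2\kappa_0'V_2\kappa_0}{s^2},
\]
and $-\beta$ times this is $N$, because $s^2=\mu^2\tr V_2$. For the last term,
$s\leq\|\gamma\|+\|e\|$ and (\ref{eq:int}) give
\[
\E\left|\frac{w^4}{1+w}\right|
=\frac{1}{s^4}\E\left[\|e\|^4\frac{s}{\|\gamma\|}\right]
\leq\frac{\E\|e\|^4+K_5}{s^4}.
\]
By (\ref{eq:weak}), part (a) holds with $K=(\E\|e\|^4+K_5)/(\tr V_2)^2$.

(b) We have $\E[\gamma'(u-\beta e)]=-\beta\tr V_2$ and
$\E[\gamma'\gamma]=(1+\mu^2)\tr V_2$. The form $\kappa_0'V_2\kappa_0$ ranges over
$[\lambda_{\min},\lambda_{\max}]$, the extreme eigenvalues of $V_2$. Since
$k\geq2$, we have $\lambda_{\min}+\lambda_{\max}\leq\tr V_2$. So
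$|\tr V_2-2\kappa_0'V_2\kappa_0|$ has maximum $\tr V_2-2\lambda_{\min}$, which
lies in $[0,\tr V_2]$.

(c) The limit of $F_{\mathrm{eff}}$ follows from (\ref{eq:joint}). The null
hypothesis is a strict inequality and $\hat V_2\pto V_2$. So, with probability
tending to one, $m=\kappa$ is allowed in the supremum that defines
$cv(\hat V_2)$, and then $cv(\hat V_2)\geq q(\kappa,\hat V_2)$. The distribution
function of $\gamma'\gamma/\tr V_2$ is continuous and strictly increasing on
$[0,\infty)$, so $q(\kappa,\hat V_2)\pto q(\kappa,V_2)$. The rejection
probability is therefore at most
$P(\gamma'\gamma/\tr V_2>q(\kappa,V_2))+o(1)=\epsilon+o(1)$. \qed

\subsection{Several Treatments}

Let $\pi_x$ be a $k\times k_x$ matrix of rank $k_x<k$, and let Assumption
\ref{a:ols} hold for $\operatorname{vec}(\hat\pi_x)$. Replace $\beta^2\Sigma_x$
by $(\beta'\otimes I_k)\Sigma_x(\beta\otimes I_k)$ in $\Sigma$, and make the
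corresponding change in $W_n$. The first paragraph of the proof of Theorem
\ref{t:main} is unchanged, with $h=(\pi_x'M\pi_x)^{-1}\pi_x'Mg$.

Choose the orthonormal basis $(P_1,P_2)$ so that $\pi_x=P_1T$ with $T$
invertible, and write $g=P_1\xi_{(1)}+P_2\xi_{(2)}$. With
$\eta=(P_1'MP_1)^{-1}P_1'MP_2\xi_{(2)}$, the same substitution turns the right
side of (\ref{eq:rep}) into
\[
\left(T^{-1}(\xi_{(1)}+\eta),\;\|\eta\|^2+\|\xi_{(2)}\|^2\right).
\]
Again $\eta$ is independent of $\xi_{(1)}$, and it vanishes when $M$ is
proportional to $\Sigma^{-1}$. The two-step estimator thus has the smallest
limiting variance matrix, $(T'T)^{-1}=(\pi_x'\Sigma^{-1}\pi_x)^{-1}$, and
$J(\hat\beta_{2s})\dto\chi^2_{k-k_x}$.

\end{document}
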